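# The Cost of Low Dimension in Convex Relaxations of Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pehlivanian asks when a set function on $n$ elements is a convex function of two additive statistics. We study how closely it can be approximated in this way, with two statistics or with $d$. For fractionally subadditive (XOS) functions, the best worst-case factor is $\Theta(n/\log n)$ for $d=2$, $\Theta(\sqrt n)$ for $3\le d\le n^{1/2-\delta}$ with $\delta>0$ fixed, and $\Theta(n/d)$ for $\sqrt{n\log n}\le d\le n$. Between the last two ranges our bounds differ by a factor $O(\sqrt{\log n})$. All the lower bounds come from consecutive submodular functions. The planar one comes from a monotone submodular function with consecutive optimal partitions.

## 1 Preliminaries

Let $\mathcal V=\{1,\dots,n\}$, let $F\colon 2^{\mathcal V}\to\mathbb R$, and consider maximizing

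$$\sum_{j=1}^t F(S_j) \tag{1}$$

over partitions $\{S_1,\dots,S_t\}$ of $\mathcal V$. Suppose that $F(S)=f(\sum_{i\in S}x_i,\sum_{i\in S}y_i)$, where $y_i>0$ and $f$ is a convex, subadditive score function. After sorting by $x_i/y_i$, some optimal partition consists of *consecutive* sets $\{j,j+1,\dots,k\}$, and it can be found in time $O(n^2t)$ [COR, PehlNeill].

Pehlivanian [Pehl] asks for a converse: when can a given $F$ be relaxed to a convex function on $\mathbb R^2$, rather than on $\mathbb R^n$? He suggests that the answer involves *consecutive submodularity*, the requirement that

$$F(A)+F(B)\ge F(A\cap B)+F(A\cup B)\quad\text{for all consecutive }A,B. \tag{2}$$

We measure how far this approach can go if it is allowed both a multiplicative error and extra dimensions. Write $y(S)=\sum_{i\in S}y_i$. Logarithms are to base 2 unless written $\ln$.

**Definition 1.** *A $d$-dimensional relaxation of $F\ge0$ with gap $\alpha\ge1$ consists of vectors $v_1,\dots,v_n\in\mathbb R^d$ and a convex function $f$ on the convex hull of the points $p_S=\sum_{i\in S}v_i$, such that*

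$$F(S)\le f(p_S)\le\alpha F(S)\quad\text{for all }S\subseteq\mathcal V.$$

*The infimum of such gaps is denoted by $\alpha_d(F)$.*

**Definition 2.** *Let $P=\{y\in\mathbb R_{\ge0}^{\mathcal V}:y(T)\le F(T)\text{ for all }T\}$. The function $F$ is fractionally subadditive, or XOS, if $F(S)=\max_{y\in P}y(S)$ for all $S$. Let $G(n,d)$ be the supremum of $\alpha_d(F)$ over XOS functions on $n$ elements.*

XOS functions are the maxima of nonnegative additive functions. They are monotone and subadditive, and they include every monotone submodular $F$ with $F(\emptyset)=0$. The support function of $P$ gives an exact convex, subadditive relaxation in dimension $n$. Thus $G(n,d)$ is the loss caused by lowering the dimension.

**Theorem 1.** *As $n\to\infty$, the following hold.*

*(i) $G(n,1)=\Theta(n)$ and $G(n,2)=\Theta(n/\log n)$.*

*(ii) For fixed $\delta>0$ and $3\le d\le n^{1/2-\delta}$, we have $G(n,d)=\Theta(\sqrt n)$, with the lower constant depending on $\delta$.*

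*(iii) For $\sqrt{n\log n}\le d\le n$, we have $G(n,d)=\Theta(n/d)$.*

*The upper bounds hold with $f$ convex and subadditive. The lower bounds hold against all convex $f$, with $F$ consecutive submodular. For each fixed $d$, they hold with $F$ monotone submodular.*

So two statistics improve on one by only a logarithm. A third lowers the gap to order $\sqrt n$, and further statistics gain only a constant factor until there are nearly $\sqrt n$ of them.

### 1.1 Relaxation Methods

The closest earlier results concern pointwise approximation. Monotone submodular functions [GHIM] and XOS functions [BCIW] are within a factor $\sqrt n$ of some $\sqrt{w(S)}$. Here the outer function is concave; its usual convex form is a Euclidean norm on $\mathbb R^n$. Sketches of comparable accuracy are given in [BDFKNR, CohDob].

The lower bounds in [BCIW, BDFKNR] count samples or bits. They do not apply here, since our $f$ is unrestricted in size and our hard functions have short descriptions. We do borrow from [BCIW] the use of maximum intersections with a family of sets.

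Convex partition problems with $d$ statistics are studied in [OnnSch]. The dimension needed to put subset sums in convex position is studied in [HOR, MSP]. We know of no earlier work on the dependence of the gap on $d$.

All our lower bounds use the following lemma.

**Lemma 1.** *Let $F$ be monotone and have a relaxation with gap $\alpha$.*

*(a) If $R$ is a random set with $\mathbb E\,p_R=p_S$, then $F(S)\le\alpha\,\mathbb E F(R)$.*

*(b) If $T\cap R=\emptyset$ and $p_T=\sum_{i\in R}c_iv_i$ with all $|c_i|\le1$, then $F(T)\le\alpha F(R)$.*

*Proof.* Part (a) is Jensen's inequality. For (b), let $D=\{i\in R:c_i<0\}$. Then $p_{T\cup D}=\sum_{i\in R}z_iv_i$ with all $z_i\in[0,1]$. Apply (a) to a random subset of $R$ with marginals $z_i$, and use monotonicity. □

In lower bounds we may pad the ground set with elements that do not affect $F$. In upper bounds we give such elements the vector $0$ and ignore them, so that $u_i:=F(\{i\})>0$ for all $i$.

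The next lemma is the standard argument behind Lozanovskii's factorization [Loz].

**Lemma 2.** *If $F$ is XOS, there is $w\in P$ with $F(S)\le n\max_{i\in S}w_i$ for all $S\ne\emptyset$.*

*Proof.* Let $w$ maximize $\sum_i\ln w_i$ on $P$. Optimality gives $\sum_i y_i/w_i\le n$ for every $y\in P$. Hence $y(S)\le n\max_{i\in S}w_i$. □

**Lemma 3.** *Let $B_1,\dots,B_r$ be an ordered partition of $\mathcal V$, let $z\in\mathbb R^{\mathcal V}$ be positive, and let $\varepsilon>0$. There are positive vectors $v_i\in\mathbb R^2$ and a maximum $f$ of linear functions such that*

$$z(S\cap B_a)\le f(p_S)\le\max_j z(S\cap B_j)+\varepsilon$$

*for every $S\neq\emptyset$, where $B_a$ is the first block meeting $S$.*

*Proof.* Take $\rho>0$ small and put $v_i=z_i\rho^j(j,1)$ for $i\in B_j$. Let $\ell_a(x,y)=\rho^{-a}(x-(a-1)y)$ and $f=\max_a\ell_a$. Then

$$\ell_a(v_i)=z_i\rho^{j-a}(j-a+1).$$

This is nonpositive for $j<a$, equal to $z_i$ for $j=a$, and in $(0,n\rho z_i]$ for $j>a$. □

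### 1.2 Relaxation results for $d\le2$

For $d=1$, Lemma 2 gives $F(S)\le nw(S)\le nF(S)$. Conversely, let $F(S)=1$ for all $S\ne\emptyset$. Since $f(0)=0$, every $v_i$ is nonzero, so a set $W$ of at least $n/2$ of them share a sign. The shortest equals $\lambda p_W$ with $0<\lambda\le2/n$, and Lemma 1(a) gives $\alpha\ge n/2$.

**Proposition 1.** *Every XOS function has a planar relaxation with gap $O(n/\log n)$.*

*Proof.* For $\beta>0$ put

$$\kappa(\beta)=\max\{x(\mathcal V):x\in\beta P,\ x_i\le1\text{ for all }i\}.$$

This function is concave and nondecreasing, with values in $[0,n]$. Fix a maximizer $x$ and let $A(\beta)=\{i:x_i=1\}$.

Choose $y\in P$ supported outside $A(\beta)$ with $y(\mathcal V)=F(\mathcal V\setminus A(\beta))$. For small $\varepsilon>0$, the vector $x+\varepsilon y$ is feasible for $\beta+\varepsilon$. Concavity therefore gives

$$F(\mathcal V\setminus A(\beta))\le\frac2\beta\big(\kappa(\beta)-\kappa(\beta/2)\big).$$

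Let $h=\lfloor\frac12\log n\rfloor$ and $a=2n/h$. Among any $h$ consecutive integer powers of two, one satisfies $\kappa(\beta)-\kappa(\beta/2)\le n/h$. List all such powers increasingly as $\beta_j$, $j\in\mathbb Z$, and put $A_j=A(\beta_j)$. Then

$$\beta_j\le\sqrt n\,\beta_{j-1},\qquad F(\mathcal V\setminus A_j)\le a/\beta_j,\qquad |T\cap A_j|\le\beta_jF(T)\ \text{ for all }T. \tag{3}$$

In particular, $A_j=\emptyset$ for very negative $j$ and $A_j=\mathcal V$ for large $j$. So the sets $D_j=A_j\setminus\bigcup_{i<j}A_i$ partition $\mathcal V$.

Form blocks from the $D_j$ in increasing order of $j$. First list each $i\in D_j$ with $u_i>a/\beta_j$ as a singleton, with $z_i=a/\beta_{j-1}$. Then list the rest of $D_j$ as one block $B$, with $z_i=2a/\beta_j$.

If the first block meeting $S$ is one of these singletons $\{i\}$, then $S$ avoids $A_{j-1}$, so $F(S)\le z_i$. If it is $B$, then $S\setminus B$ avoids $A_j$, so

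$$F(S)\le(|S\cap B|+1)\,a/\beta_j\le z(S\cap B).$$

In the other direction, (3) gives $z_i\le\sqrt n\,u_i$ for the singletons, and $z(T\cap B)\le2aF(T)$ for all $T$. Lemma 3 with $\varepsilon=\min_iu_i$ now gives gap at most $\max\{\sqrt n,2a\}+1$. □

**Example:** Let $L=\lceil\log n\rceil$ and $m=\lfloor n/(2L+2)\rfloor$. Divide $\mathcal V$ into consecutive sets $U,M_0,\dots,M_L$ with $|M_\ell|=m$, so that $|U|\ge n/2$. Define

$$F(S)=\min\{1,|S\cap U|\}+\sum_{\ell=0}^L2^{-\ell}|S\cap M_\ell|. \tag{4}$$

This function is monotone submodular. The objective (1) is a constant plus the number of parts meeting $U$, so a consecutive partition is optimal for every $t$. Moreover $\alpha_3(F)=1$: apply Lemma 3 to the singletons of $U$, and use the third coordinate for the sum in (4).

**Proposition 2.** *The function (4) has $\alpha_2(F)=\Omega(n/\log n)$.*

The proof sorts the vectors into levels by scale. The elements of $U$ must be spread over many scales, while the sets $M_\ell$ prevent this.

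*Proof.* Let $n$ be large and take a planar relaxation with gap $\alpha$. We may assume $\alpha\le m/100$. Every $v_i$ is nonzero, since $f(0)=0<F(\{i\})$. Put $\eta=n^{-3}$.

*Levels.* Let $W_0=\mathcal V$. If $W_k\ne\emptyset$, choose among its vectors a basis of their span with maximum absolute determinant. Let $\|\cdot\|_k$ be the maximum norm in this basis. By Cramer's rule, $\|v_i\|_k\le1$ for $i\in W_k$. Define

$$W_{k+1}=\{i\in W_k:\|v_i\|_k\le\eta/2\},\qquad \Lambda_k=W_k\setminus W_{k+1},\qquad\varphi(k)=F(W_k).$$

If $W_k$ is empty, so are all later sets. For every linear functional $\pi$,

$$\max_{i\in W_{k+1}}|\pi(v_i)|\le\eta\max_{i\in W_k}|\pi(v_i)|, \tag{5}$$

where an empty maximum is $0$. In particular, $\|v_i\|_k\le\eta^j$ for $i\in W_{k+j}$. Lemma 1(b), applied to $W_1$ and the basis chosen in $W_0$, gives $\varphi(1)\le2\alpha$.

*One element controls the later levels.* We claim that for each $i\in\Lambda_k$ there is $\theta$, with $|\theta|\le4n\eta^2$, such that every random $R\subseteq\Lambda_k$ with $\mathbb E\,p_R=(1+\theta)v_i$ satisfies

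$$\max\{F(\{i\}),\varphi(k+5)\}\le\alpha\,\mathbb EF(R)+\tfrac14. \tag{6}$$

Because we are in the plane, there is a functional $\pi$ with kernel $\mathbb Rv_i$. Let $\mu_j=\max_{e\in W_j}|\pi(v_e)|$. We first find $S$ with $W_{k+5}\subseteq S\subseteq W_{k+3}$ and

$$p_S=\theta v_i+\lambda v_e,\qquad e\in W_{k+2},\quad0\le\lambda\le2\eta.$$

If $\mu_{k+4}=0$, take $S=W_{k+5}$ and omit the term $\lambda v_e$. Otherwise choose $e_j$ attaining $\mu_j$ for $j=k+2,k+3,k+4$. Two of these, say $e_j$ and $e_{j'}$ with $j<j'$, have the same sign under $\pi$. Take $e=e_j$ and $S=W_{k+5}\cup\{e_{j'}\}$. By (5), $\pi(p_S)$ has that same sign, and $|\pi(p_S)|\le2\mu_{j'}\le2\eta\mu_j$. This gives the stated decomposition.

Taking norms gives $|\theta|\eta/2\le n\eta^3+2\eta^3$, so $|\theta|\le4n\eta^2$. Now $p_{S\cup\{i\}}=(1+\theta)v_i+\lambda v_e$. Add $e$ to $R$ with probability $\lambda$ and apply Lemma 1(a). Since $F(\{e\})\le1$ and $2\alpha\eta\le\frac14$, we obtain (6).

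*The sets $M_\ell$.* For each $i\in\Lambda_k$, one of the at most four signed coordinate functionals $\xi$ of the $k$th basis has $\xi(v_i)\in(\eta/2,1]$.

Suppose $|\Lambda_k\cap M_\ell|\ge9$. Then three elements of this intersection share the same $\xi$. Their vectors lie in an open half-plane, so the middle one in angular order is $v_i=bv_j+b'v_{j'}$ with $b,b'\ge0$. Applying $\xi$ gives $b+b'\le2/\eta$.

Hence $(1+\theta)v_i$ is a combination of these three vectors with coefficients in $[0,1]$. This is immediate for $\theta\le0$, and for $\theta>0$ the coefficients are $1,\theta b,\theta b'$. By (6),

$$|\Lambda_k\cap M_\ell|\ge9\implies\varphi(k+5)\le3\alpha2^{-\ell}+\tfrac14. \tag{7}$$

Now let $1\le k\le5L+1$ and $\varphi(k)\ge1$. Since $2\le2\varphi(k)\le m\le2^L$, some $\ell\in\{0,\dots,L\}$ satisfies

$$2\varphi(k)\le m2^{-\ell}<4\varphi(k).$$

At least $m/2$ elements of $M_\ell$ then lie outside $W_k$. For large $n$, nine of them share one of the levels $\Lambda_0,\dots,\Lambda_{k-1}$. As $\varphi$ is nonincreasing, (7) gives

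$$\varphi(k+5)\le\frac{12\alpha}m\varphi(k)+\frac14\le\frac12\varphi(k).$$

Let $k^*$ be the first index with $\varphi(k^*)<1$. This halving, together with $\varphi(1)<2^L$, shows that $k^*\le5L+1$. It also shows, with $\psi_k=\max\{1,\varphi(k+5)\}$, that

$$\sum_{k<k^*}\frac1{\psi_k}\le5+5\left(1+\tfrac12+\tfrac14+\cdots\right)=15. \tag{8}$$

*The set $U$.* Divide $\Lambda_k\cap U$ into at most $16L$ classes, according to the functional $\xi$ and the dyadic interval $(\gamma,2\gamma]$ containing $\xi(v_i)$. We show that the size $x$ of any class is at most $16\alpha/\psi_k$. For $x<8$ this follows from $\psi_k\le2\alpha$.

For $x\ge8$, sort the class by angle and let $i$ be a median element. Let $X^-$ consist of the elements up to $i$, and $X^+$ of those from $i$ on. Both contain $i$ and have size at least $x/2$. Then $v_i=bp_{X^-}+b'p_{X^+}$ with $b,b'\ge0$, and applying $\xi$ gives $b+b'\le4/x$.

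Let $R$ equal $X^-$ with probability $(1+\theta)b$, equal $X^+$ with probability $(1+\theta)b'$, and be empty otherwise. Then (6) gives $\psi_k\le8\alpha/x+\frac14$, so $x\le16\alpha/\psi_k$.

Finally, $W_{k^*}$ misses $U$ because $\varphi(k^*)<1$. By (8),

$$\frac n2\le|U|\le\sum_{k<k^*}\frac{256L\alpha}{\psi_k}\le3840L\alpha.\qquad\square$$

### 1.3 Relaxation results for $d\ge3$

**Proposition 3.** *If $F$ is XOS, then $\alpha_3(F)\le3\sqrt n$, and $\alpha_d(F)\le2+n/\lfloor d/2\rfloor$ for $d\ge4$.*

*Proof.* Take $w$ from Lemma 2. The elements of $S$ with $u_i\le\sqrt n\,w_i$ together have value at most $\sqrt n\,w(S)$. By Lemma 2, the others have value at most $\sqrt n\max_{i\in S}u_i$.

Apply Lemma 3 to the singletons in decreasing order of $u_i$, with $z=u$. This gives a planar $f_0$ with $\max_{i\in S}u_i\le f_0(p_S)\le2F(S)$. Use $w_i$ as a third coordinate. Then $\sqrt n\,(f_0(p_S)+w(S))$ lies between $F(S)$ and $3\sqrt nF(S)$.

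For the second bound we rescale the moment curve used in [HOR]. Let $k=\lfloor d/2\rfloor-1$, order the elements so that $w_1\ge\dots\ge w_n$, and put

$$v_i=\big(\rho^i(1,i,\dots,i^{2k}),\,w_i\big)\in\mathbb R^{2k+2}.$$

For each nonempty $H$ with $|H|\le k$, choose $y\in P$ with $y(H)=F(H)$. The polynomial

$$\pi_H(\tau)=\sum_{h\in H}y_h\rho^{-h}\big(1-(\tau-h)^2\big)\prod_{h'\in H\setminus\{h\}}\left(\frac{\tau-h'}{h-h'}\right)^2$$

has degree at most $2k$. So there is a linear functional with $\ell_H(v_i)=\rho^i\pi_H(i)$. This value equals $y_i$ on $H$ and is nonpositive off $H$. For $i>\max H$ it tends to $0$ as $\rho\to0$.

Thus $\ell_H(p_T)\le F(T)$ for all $T$. For small $\rho$, we also have $\ell_H(p_S)\ge F(H)/2$ whenever $H$ consists of the first $\min\{k,|S|\}$ elements of $S$. For this $H$, Lemma 2 gives $F(S\setminus H)\le nw(S)/(k+1)$. Therefore

$$f(p_S)=2\max_H\ell_H(p_S)+\frac n{k+1}\,w(S)$$

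defines a relaxation with the stated gap. □

**Proposition 4.** *For $1\le d\le n$, some function $F(S)=\min\{|S|,r\}$ has $\alpha_d(F)=\Omega(\sqrt{n/d})$.*

*Proof.* We may assume $d\le n/100$. Let $r=\lceil\sqrt{n(d+1)}\rceil$ and $\theta=r/n$. Take a vertex $x$ of the nonempty polytope

$$\Big\{x\in[0,1]^{\mathcal V}:\sum_i x_iv_i=\theta p_{\mathcal V},\ x(\mathcal V)=r\Big\}.$$

Its set $H$ of fractional coordinates has size at most $d+1$. So $S=\{i:x_i>\theta\}$ has size at least $r-d-1$.

The vector $z=\mathbf 1_S+\theta\mathbf 1-x$ lies in $[0,1]^{\mathcal V}$, equals $\theta$ off $H$, and satisfies $\sum_i z_iv_i=p_S$. Apply Lemma 1(a) to $R=\{i:z_i>\tau\}$, with $\tau$ uniform in $[0,1]$. This gives $r-d-1\le\alpha(\theta r+d+1)=O(\alpha d)$. □

This bound weakens as $d$ grows. The next family avoids that loss.

**Example:** Let the ground set be a grid $X\times\mathbb Z_q$ with $s=|X|$ columns. Write $\Gamma_g$ for the graph of $g\colon X\to\mathbb Z_q$. A family $\mathcal G$ of such maps defines the XOS function

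$$F_{\mathcal G}(S)=\max_{g\in\mathcal G}|S\cap\Gamma_g|.$$

Suppose any two points in different columns lie on a common graph from $\mathcal G$, and order the grid column by column. On a consecutive set, $F_{\mathcal G}$ counts the columns met, and that count is submodular. This proves (2) for intersecting sets. For disjoint sets, (2) is subadditivity. Hence $F_{\mathcal G}$ is consecutive submodular.

**Proposition 5.** *Fix $0<\delta<\frac12$ and an even integer $k\ge2/\delta$. Let $q\in[\sqrt n/2,\sqrt n]$ be prime, let $X\subseteq\mathbb Z_q$ have size $s=\lfloor q/4\rfloor$, and let $\mathcal G$ consist of the polynomials of degree less than $k$. For large $n$ and all $d\le n^{1/2-\delta}$,*

$$\alpha_d(F_{\mathcal G})\ge s/(8k).$$

*Proof.* Given any vectors $v_i\in\mathbb R^d$, we find disjoint sets $T,R$ such that:

- $T$ lies in a graph from $\mathcal G$ and $|T|\ge s/4$;
- $R$ lies in the union of two graphs of monic polynomials of degree $k$;
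- $p_T=\sum_{i\in R}c_iv_i$ with all $|c_i|\le1$.

Then $F_{\mathcal G}(R)\le2k$, and Lemma 1(b) finishes the proof. The existence of such $T,R$ is a closed condition on the vectors. We may therefore assume that any $d$ of them are linearly independent.

*Normalization.* We use the scaling familiar from robust scatter estimation [KentTyler]; see also [Forster]. Let $N=sq$. For positive definite $B$, put

$$\Phi(B)=\sum_i\ln(1+v_i^{\top}Bv_i)-\frac N{2d}\ln\det B.$$

By compactness there is $c>0$ such that, for every unit vector $e$, at least $N-d+1$ indices have $\langle v_i,e\rangle^2\ge c$. If $\beta_1$ and $\beta_d$ are the largest and smallest eigenvalues of $B$, then

$$\Phi(B)\ge(N-d+1)\ln(1+c\beta_1)-\frac N2\ln\beta_1+\frac N{2d}\ln\frac{\beta_1}{\beta_d}.$$

Since $N-d+1>N/2$, the function $\Phi$ attains its minimum at some $B$. Replace each $v_i$ by $B^{1/2}v_i$, and put $\tilde v_i=v_i/\sqrt{1+|v_i|^2}$. Stationarity gives

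$$\frac1q\sum_i\tilde v_i\tilde v_i^{\top}=\sigma^2I,\qquad\sigma^2=\frac s{2d}. \tag{9}$$

Here $\sigma^2=\Omega(n^\delta)$, so $\sigma^k=\Omega(n)$. Taking traces gives $\sum_i|\tilde v_i|^2=N/2$. Hence $J=\{i:|v_i|^2\le3\}$ has at least $N/3$ elements.

*Sampling.* Choose $g\in\mathcal G$ and monic polynomials $h,h'$ of degree $k$, uniformly and independently. The triples $(g(x),h(x),h'(x))$, $x\in X$, are uniform and $k$-wise independent. Put

$$T=\Gamma_g\cap J,\qquad R_1=\Gamma_h\cap J,\qquad R_2=\Gamma_{h'}.$$

The three graphs are pairwise disjoint with probability at least $1-3s/q\ge\frac14$. Since $\mathbb E|T|\ge s/3$, Chebyshev's inequality gives $|T|\ge s/4$ with probability $1-o(1)$.

Let $M=\sum_{i\in R_2}\tilde v_i\tilde v_i^{\top}$, so that $\mathbb EM=\sigma^2I$. The moment $\mathbb E\operatorname{tr}(M-\sigma^2I)^k$ is the same as if the values $h'(x)$ were fully independent. In that case the centered summands have norm at most $1$ and total variance at most $\sigma^2$. The matrix Bernstein inequality [Tropp] then states that

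$$\Pr\big(\|M-\sigma^2I\|\ge\tau\big)\le2d\exp\left(-\frac{\tau^2}{2\sigma^2+2\tau/3}\right).$$

At $\tau=\sigma\ln n$ this is $n^{-\omega(1)}$, and the norm never exceeds $s$. So the moment is at most $2d(\sigma\ln n)^k$. For our polynomial $h'$, Markov's inequality now gives $M\succeq\frac12\sigma^2I$, except with probability at most $2d(2\ln n/\sigma)^k=o(1)$.

Condition on such an $h'$. Put $\zeta=p_T-p_{R_1}$ and $a_i=M^{-1}\tilde v_i$ for $i\in R_2$, so that $|a_i|\le2/\sigma^2$. Each $\langle a_i,\zeta\rangle$ is a sum over $x\in X$ of $k$-wise independent variables with mean zero and absolute value at most $7/\sigma^2$. By (9), their total variance is at most

$$\frac2q\sum_{j\in J}\langle a_i,v_j\rangle^2\le8\sigma^2|a_i|^2\le32/\sigma^2.$$

The $k$th moment is again that of independent variables. For those, Rosenthal's inequality reads

$$\mathbb E\Big|\sum_x Z_x\Big|^k\le C_k\Big(\big(\sum_x\mathbb EZ_x^2\big)^{k/2}+\sum_x\mathbb E|Z_x|^k\Big).$$

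Hence $\mathbb E\langle a_i,\zeta\rangle^k=O(\sigma^{-k})=O(1/n)$. With probability $1-o(1)$, all $s$ numbers $|\langle a_i,\zeta\rangle|$ are at most $1$.

All these events occur together with positive probability. Since $\zeta=MM^{-1}\zeta$,

$$p_T=p_{R_1}+\sum_{i\in R_2}\langle a_i,\zeta\rangle\tilde v_i,$$

and $R=R_1\cup R_2$ has the required properties. □

For large $d$, matrix concentration would cost a logarithm. We replace it with an exhaustion argument of the kind used in Nikishin's factorization theorem [Nik]. For $y\in\mathbb R^d$, let $H_y=\{i:|\langle y,v_i\rangle|\ge1\}$.

**Lemma 4.** *Suppose that $|T\cap H_y|-\frac18|R\cap H_y|<\frac18|T|$ for every $y$. Then some $T'\subseteq T$ with $|T'|\ge|T|/2$ satisfies $p_{T'}=\sum_{i\in R}c_iv_i$ with all $|c_i|\le1$.*

*Proof.* Let $\Psi(y)=\sum_{i\in R}\min\{1,\langle y,v_i\rangle^2\}$. Take a maximal family of disjoint nonempty sets $T_a\subseteq T$, each with a vector $y_a$ such that $T_a\subseteq H_{y_a}$ and $|T_a|>\Psi(y_a)/2$. Let $m=\sum_a|T_a|$, and let $y=\sum_a\pm y_a$ with independent uniform signs.

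Each element of $\bigcup_aT_a$ lies in $H_y$ with probability at least $\frac12$. For $i\in R$, Chebyshev's inequality gives

$$\Pr(i\in H_y)\le\min\Big\{1,\sum_a\langle y_a,v_i\rangle^2\Big\}.$$

Hence $\mathbb E|R\cap H_y|\le\sum_a\Psi(y_a)\le2m$. The hypothesis now gives $m/2-m/4<|T|/8$. So $T'=T\setminus\bigcup_aT_a$ has at least $|T|/2$ elements.

By maximality, $|T'\cap H_y|\le\Psi(y)/2$ for every $y$. Apply this to $y/\tau$ and integrate over $\tau>0$. Since $\int_0^\infty\min\{1,x^2/\tau^2\}\,d\tau=2|x|$, we get

$$\sum_{j\in T'}|\langle y,v_j\rangle|\le\sum_{i\in R}|\langle y,v_i\rangle|.$$

The right side is the support function of $\sum_{i\in R}[-v_i,v_i]$. This set therefore contains $p_{T'}$. □

**Proposition 6.** *For $\sqrt{n\log n}\le d\le n$, some consecutive submodular XOS function on $n$ elements has $\alpha_d(F)=\Omega(n/d)$.*

*Proof.* Use a grid with $s=Cd$ columns and $q=\lfloor n/s\rfloor$, where $C$ is a large integer constant. We may assume that $n$ is large and $q\ge32$.

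For any vectors $v_i\in\mathbb R^d$, the set system $\mathcal H=\{H_y:y\in\mathbb R^d\}$ has VC dimension $O(d)$. By Dudley's bound, a system of VC dimension $D$ has $\mathbb E\max_H|\sum_{i\in H}\pm1|=O(\sqrt{Ds})$ on any $s$ points [Versh, §8.3]. For a uniformly random map $g$, symmetrization therefore gives

$$\mathbb E\max_{H\in\mathcal H}\Big||\Gamma_g\cap H|-\frac{|H|}q\Big|=O(\sqrt{ds})\le\frac s{1000}. \tag{10}$$

Call $g$ *representative* for $\mathcal H$ if this maximum is at most $s/100$. This has probability at least $9/10$.

Only $2^{O(n^3)}$ systems $\mathcal H$ arise as the vectors vary. Indeed, $\mathcal H$ is determined by the oriented matroid of the vectors $(\pm v_i,-1)$ and $(0,1)$, hence by the signs of the minors of their matrix. These are $2^{O(n)}$ polynomials of degree at most $n$ in at most $n^2$ variables. The count follows because $m$ polynomials of degree at most $D$ in $r$ variables have at most $(O(Dm))^r$ sign patterns [Warren, PollackRoy].

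Let $\mathcal G$ consist of $n^4$ independent random maps. By a union bound, with high probability it contains a representative for every $\mathcal H$, and any two points in different columns lie on a common graph. Fix such a $\mathcal G$, and take a relaxation of $F_{\mathcal G}$ with gap $\alpha$.

For a uniformly random map $h$, let $R=\bigcup_{b=0}^7\Gamma_{h+b}$. By (10), with probability at least $9/10$,

$$\Big|\frac{|R\cap H|}8-\frac{|H|}q\Big|\le\frac s{100}\quad\text{for all }H\in\mathcal H.$$

Each $|R\cap\Gamma_g|$ is binomial with mean $8s/q\ge8C^2\log n$. Chernoff's bound and a union bound over $\mathcal G$ give $F_{\mathcal G}(R)\le16s/q$ with high probability. Fix $R$ with both properties.

Choose a representative $g\in\mathcal G$ and let $T=\Gamma_g\setminus R$. Then $|T|\ge s-16s/q\ge s/2$, and

$$|T\cap H|-\tfrac18|R\cap H|\le s/50<|T|/8\quad\text{for all }H\in\mathcal H.$$

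Lemmas 4 and 1(b) give $s/4\le16\alpha s/q$. Hence $\alpha\ge q/64$. □

*Proof of Theorem 1.* Part (i) was proved in Section 1.2. Part (ii) follows from Propositions 3 and 5, and part (iii) from Propositions 3 and 6. Every $f$ we constructed is a maximum of linear functions, hence convex and subadditive. For fixed $d\ge3$, Proposition 4 supplies the submodular example. □

### 1.4 Notes on the scope of the bounds

(i) The relaxations of Proposition 1 have the form sought in [Pehl]. The data $x_i,y_i$ are positive, and $f$ is convex, subadditive, nondecreasing in $x$ and nonincreasing in $y$. Proposition 2 shows that dropping every requirement except convexity gains only a constant factor in the worst case.

(ii) In the three-dimensional relaxation of Proposition 3, the last coordinate enters linearly and so adds a constant to (1). The consecutive partition algorithm still applies to it. Allowing one additive term thus improves the worst-case planar gap from order $n/\log n$ to order $\sqrt n$, which is optimal by Proposition 4.

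(iii) The gap measures approximation on all subsets. Our lower bounds do not exclude a majorant that is exact only on selected sets, as in the closing section of [Pehl]. The upper bounds are existence statements; we make no claim about finding the relaxations with few queries to $F$.

(iv) Two cases are not settled to within constants. For $n^{1/2-o(1)}\le d\le\sqrt{n\log n}$, monotonicity in $d$ places $G(n,d)$ between $\Omega(\sqrt{n/\log n})$ and $3\sqrt n$. For monotone submodular functions and growing $d$, the worst-case gap lies between $\Omega(\sqrt{n/d})$ and $O(\min\{\sqrt n,n/d\})$.
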